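# Maximizing Submodular+Supermodular Functions When the Fairness Budgets Arrive Last

Claude

*Autonomous unpublished manuscript*

**Abstract:** A proportional fairness constraint divides a budget $k$ among $l$ groups according to their sizes, so in a stream the budgets are known only at the end. We determine the best one-pass approximation ratio in this situation for $h=f+g$, where $f$ is monotone submodular with curvature at most $c_f$ and $g$ is monotone supermodular with curvature at most $c^g<1$. The algorithm may evaluate and output only elements that it holds. Its memory and its queries per element are polynomial in $k$ and $l$, and its ratio must hold for all $k$ and $l$. With an oracle for $h$ alone, the optimal ratio is, up to an arbitrarily small loss,
$$\min\Big\{1-c_f,\ (1-c^g)\Big(1-\frac{c_fc^g}{c_f+c^g-c_fc^g}\Big)\Big\}.$$
With separate oracles for $f$ and $g$, or with unlimited queries, it is $\min\{1-c_f,\,1-c^g\}$. For large $k$ and $l\ge k^3$, we also determine up to constant factors the best ratio with memory $l^m$, $2\le m\le k$. For the oracle for $h$ alone, this last result assumes $l^m$ queries per element and $1-c^g\ge m/k$.

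**Key words:** submodular function; supermodular function; fairness constraint; total curvature; streaming algorithm; lower bound

## 1 Introduction

The greedy algorithm approximates the maximum of a monotone submodular function under a cardinality constraint [1], and its guarantee improves when the total curvature $c_f$ is small [2]. Bai and Bilmes [3] extended this theory to sums $h=f+g$ of a submodular and a supermodular function, using a dual curvature $c^g$ for the second term.

A fairness constraint partitions the ground set $E$ into groups $E_1,\dots,E_l$ and gives group $j$ a budget $k_j$. Wang et al. [4] and El Halabi et al. [5] studied such constraints in streams. When the budgets are given, the best one-pass ratio for a monotone submodular function with near-linear memory is about $0.3178$. The algorithms are in Refs. [6, 7], and the matching bound is in Ref. [8].

The work closest to ours is that of Zhang et al. [9], who maximize $f+g$ under a fairness constraint, motivated by the proportional budgets $k_j=k|E_j|/|E|$. They point out that $c^g$ depends on the whole data set, and their one-pass algorithm therefore guesses it. The proportional budgets also depend on the whole data set, yet they are supplied as input. We ask what one pass can achieve when they are not.

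We answer this question exactly for ratios that are independent of $k$ and $l$. Write
$$\kappa=1-c_f,\qquad \gamma=1-c^g,\qquad \sigma=1-\frac{c_fc^g}{c_f+c^g-c_fc^g},$$
with $\sigma=1$ if $c_f=c^g=0$. For algorithms that hold polynomially many elements, in the model of Ref. [10], Theorem 4 gives the following values.

| Access to the objective | Optimal ratio |
|---|---|
| $h$ only, polynomially many queries | $\min\{\kappa,\sigma\gamma\}$ |
| $h$ only, unlimited queries | $\min\{\kappa,\gamma\}$ |
| $f$ and $g$ separately | $\min\{\kappa,\gamma\}$ |

For $c_f=c^g=c$, the first ratio is $2(1-c)^2/(2-c)$ and the others are $1-c$. A square of $1-c^g$ also appears in the streaming guarantee of Ref. [9]. In our setting such a square is unavoidable, and knowing the decomposition of $h$ removes it. For comparison, keeping the best singletons of each group guarantees $\kappa\gamma$. At $c=1/2$ this is $1/4$, whereas the optimal ratios are $1/3$ and $1/2$. At $c_f=1$ no positive constant is possible. Theorem 5 shows how additional memory helps when $l\ge k^3$.

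The number $\sigma$ comes from an inequality among three marginal values of one element (Lemma 1), which strengthens the two-term inequalities of Refs. [3, 9]. Its two coefficients define both our algorithm and the matching hard instance.

We use several earlier ideas. Thresholds are maintained as in Ref. [11]. The memory bound builds on the expander matroids of Balcan and Harvey [12]. It offers many overlapping sets of which one is singled out later, as in lower bounds for composable core-sets [13], and it controls curvature by a modular term, as in Ref. [14]. The query bound uses a hidden set of low rank [15, 16] and the argument of Ref. [10] that two rare elements are seldom in memory together.

Section 2 defines the model and proves the inequality. Section 3 gives the algorithms, and Sections 4 and 5 give the lower bounds. Section 6 derives the optimal ratios.

## 2 Preliminary

Let $f,g:2^E\to\mathbf R_+$ be monotone with $f(\varnothing)=g(\varnothing)=0$, where $f$ is submodular and $g$ is supermodular. Put $h=f+g$. We write $h(S|T)=h(S\cup T)-h(T)$, omit braces around single elements, and let $[n]=\{1,\dots,n\}$.

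**Definition 1** [2, 3] Let $\kappa=1-c_f\in[0,1]$ and $\gamma=1-c^g\in(0,1]$. The curvatures of $f$ and $g$ are at most $c_f$ and $c^g$ if, whenever $e\notin S$,
$$\kappa f(e)\le f(e|S)\le f(e),\qquad g(e)\le g(e|S)\le g(e)/\gamma. \tag{1}$$

The *share* of group $j$ is $k|E_j|/|E|$. The budgets $k_j$ are obtained by rounding the shares down and giving the remaining units to the groups with the largest remainders. A set $X$ is *feasible* if $|X\cap E_j|\le k_j$ for all $j$, and we maximize $h$ over feasible sets. Our algorithms work for any nonnegative integer budgets with sum $k$ that are announced at the end.

**Definition 2** A *one-pass algorithm with memory $M$* knows $k,l,\kappa,\gamma$ and receives the elements, with their groups, in an arbitrary order. It holds at most $M$ elements between arrivals, and a discarded element is lost. It may query subsets of the held elements and the current element. At the end it outputs a feasible set $X$ of held elements. Its other storage and its computation are unrestricted.

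This is the element-store model of Ref. [10]. The *sum oracle* returns $h(S)$, and *separate oracles* return $f(S)$ and $g(S)$. The *ratio* of an algorithm is the infimum over instances of $\mathbf E[h(X)]$ divided by the optimum.

Define
$$\alpha=\frac{\kappa(1-\gamma)}{1-\kappa\gamma},\qquad \beta=\frac{\gamma(1-\kappa)}{1-\kappa\gamma},$$
with $(\alpha,\beta)=(1,0)$ if $\kappa=\gamma=1$. Direct calculation gives
$$\alpha=\kappa(1-\beta),\qquad \beta=\gamma(1-\alpha),\qquad \alpha+\beta=\sigma, \tag{2}$$
and $\max\{\kappa,\gamma\}\le\sigma\le1$. Put $\omega(e)=\kappa f(e)+\sigma g(e)$.

**Lemma 1** If $S\subseteq Y$ and $e\notin Y$, then
$$\omega(e)\le\alpha h(e)+\beta h(e|Y)\le h(e|S).$$

**Proof** By Formulas (1) and (2), the middle term is at least $(\alpha+\beta\kappa)f(e)+(\alpha+\beta)g(e)=\omega(e)$. The same formulas, together with submodularity, give
$$\alpha f(e)+\beta f(e|Y)=(1-\beta)\kappa f(e)+\beta f(e|Y)\le f(e|S),$$
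$$\alpha g(e)+\beta g(e|Y)=\alpha g(e)+(1-\alpha)\gamma g(e|Y)\le g(e)\le g(e|S).$$
Adding these proves the second inequality. ■

The inequalities of Refs. [3, 9] give $\kappa h(e)\le h(e|S)$ and $\gamma h(e|Y)\le h(e|S)$. For $0<\kappa,\gamma<1$, Lemma 1 combines their left sides with total weight $\alpha/\kappa+\beta/\gamma=2-\sigma>1$.

## 3 Streaming Algorithm

Without the budgets, we do not know which elements will accompany $e$ in the solution. We therefore test $e$ both alone and against a large stored set $G$, using the score
$$\psi(e|G)=\alpha h(e)+\beta\min\{h(e),h(e|G)\}.$$
Lemma 1, with $Y=\varnothing$ and $Y=G$, shows that
$$\omega(e)\le\psi(e|G)\le h(e). \tag{3}$$

Fix $\epsilon\in(0,1]$ and an integer $m\ge1$. The choice $m=1$ suffices for Theorem 4. A *list* $\theta$ assigns an integer power $\theta_j$ of $1+\epsilon$ to each group $j$ in a set $T$ of at most $m$ groups. Its *sieve* $G_\theta$ starts empty and scans the stream. It accepts $e\in E_j$ when
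$$j\in T,\qquad |G_\theta|\le k/\epsilon,\qquad \psi(e|G_\theta)\ge\theta_j. \tag{4}$$

Let $d_j$ be the largest value $h(e)$ seen so far in group $j$. A list is *live* if $\epsilon d_j/k\le\theta_j\le d_j$ for all $j\in T$. The empty list is always live. Algorithm 1 maintains the live sieves and finishes with the greedy algorithm.

**Algorithm 1 Streaming without budgets**

```
input: sum oracle h, k, l, κ, γ, ε, m
output: X
d_j ← 0 for all j;
for each arriving element e, with e ∈ E_j, do
    if h(e) > d_j then
        d_j ← h(e), and hold e as the leader of group j;
        for each newly live list θ do
            G_θ ← a copy of the sieve of θ with group j deleted;
        discard the sieves of the lists that are no longer live;
    add e to every live sieve for which Formula (4) holds;
K ← the union of the live sieves and the current leaders;
compute the budgets k_1, ..., k_l, and set X ← ∅;
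while some e ∈ K \ X keeps X feasible do
    add to X such an element with the largest h(e|X);
return X
```

**Lemma 2** Algorithm 1 maintains the sieve of every live list correctly. For $m=1$, it holds $O(kl\epsilon^{-2}\log(2k/\epsilon))$ elements and makes $O(\epsilon^{-1}\log(2k/\epsilon))$ queries per arrival. For $\epsilon=1$ and any $m$, both quantities are $O(k^{5/2}l^m)$.

**Proof** If $\theta$ becomes live when $d_j$ increases, then $\theta_j$ exceeds the old value of $d_j$. By Formula (3), its sieve has accepted nothing from $E_j$. It therefore equals the sieve of the list with $j$ deleted, and that list is live.

Each group has at most $L=1+\log_{1+\epsilon}(k/\epsilon)$ admissible thresholds. Hence there are at most $\sum_{i\le m}\binom liL^i$ live lists. This is $1+lL$ for $m=1$, and it is at most $\mathrm e^Ll^m=O(k^{3/2}l^m)$ for $\epsilon=1$. A sieve has at most $k/\epsilon+1$ elements. An arrival needs one query for $h(e)$ and one for each live list that contains its group. ■

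Let $A=h(X)$, and call the marginal value with which an element entered $X$ its *gain*. In the analysis we ignore groups with budget zero. Since the leaders are in $K$, we have $d_j\le A$. If $A=0$, then Formula (1) shows that the optimum is zero, so assume $A>0$.

If $K\cap E_j\subseteq X$, put $p_j=0$. Otherwise $|X\cap E_j|=k_j$, and we let $p_j$ be the smallest gain in $X\cap E_j$. Then $\sum_jk_jp_j\le A$, and the greedy rule gives
$$\text{every } e\in(K\cap E_j)\setminus X \text{ has } h(e|S)\le p_j \text{ for some } S\subseteq X. \tag{5}$$

Write $p(G)=\sum_j|G\cap E_j|\,p_j$, and define the monotone function
$$\Psi(S)=\alpha\sum_{e\in S}h(e)+\beta h(S).$$
Lemma 1 with $S=Y$ bounds each marginal value of $\Psi$ by that of $h$. Thus $\Psi(X)\le A$.

**Lemma 3** Let $\lambda\ge0$, and let $T$ be a set of at most $m$ groups. For $j\in T$, let $\theta_j$ be the least power of $1+\epsilon$ that is at least $(1+\lambda)p_j+\epsilon A/k$. The final sieve $G=G_\theta$ satisfies $G\subseteq K$ and $\lambda p(G)\le\Psi(X)$. Moreover, every $e\in E_j\setminus G$ with $j\in T$ has $\psi(e|G')<\theta_j$ for some $G'\subseteq G$.

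**Proof** We have $\theta_j\ge\epsilon d_j/k$. Deleting the groups with $\theta_j>d_j$ leaves a live list with the same sieve, so $G\subseteq K$.

An element accepted from $E_j$ raises the $\Psi$-value of the sieve by at least $\theta_j$. By Lemma 1 and Formula (5), adding an element of $(G\cap E_j)\setminus X$ to a superset of $X$ raises $\Psi$ by at most $p_j$. Therefore
$$(1+\lambda)p(G)+\frac{\epsilon A}{k}|G|\le\Psi(G)\le\Psi(G\cup X)\le\Psi(X)+p(G).$$
It follows that $\lambda p(G)\le\Psi(X)$ and $|G|\le k/\epsilon$. In particular, the size test in Formula (4) never failed, so every rejected element of these groups failed the score test. ■

**Theorem 1** For every feasible set $O$, the output of Algorithm 1 satisfies
$$(1+\epsilon)^2h(X)\ge\kappa f(O)+\sigma\gamma\,g(O). \tag{6}$$
If the algorithm is run with $\kappa=0$, which is valid for every $f$, and $r=\lceil\min\{k,l\}/m\rceil$, then also
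$$f(O)\le(1+\epsilon)^2\big(1+2\sqrt r+1/\gamma\big)h(X). \tag{7}$$

**Proof** Let $o\in(O\cap E_j)\setminus X$. If $o\in K$, then $\omega(o)\le p_j$ by Lemma 1 and Formula (5). Otherwise, Lemma 3 with $T=\{j\}$ and $\lambda=0$, together with Formula (3), gives $\omega(o)<\theta_j$. In both cases
$$\omega(o)\le(1+\epsilon)(p_j+\epsilon A/k).$$

If $p_j>0$, then $X\setminus O$ has at least as many elements in $E_j$ as $O\setminus X$ has, and each of them has gain at least $p_j$. Each $o\in O\cap X$ has gain at least $\omega(o)$. Since the gains sum to $A$,
$$\sum_{o\in O}\omega(o)\le(1+\epsilon)A+(1+\epsilon)\epsilon A.$$
By Formula (1), the left side is at least $\kappa f(O)+\sigma\gamma g(O)$. This proves Formula (6).

Now let $\kappa=0$, so that $\alpha=0$, $\beta=\gamma$, and $\Psi(X)=\gamma A$. Partition the groups with positive budgets into at most $r$ sets $T$ of size at most $m$, and let $O_T$ be the part of $O$ in the groups of $T$. Apply Lemma 3 to each $T$ with $\lambda=\gamma\sqrt r$.

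Formula (5) and submodularity give $f(G|X)\le p(G)\le A/\sqrt r$. For $o\in(O_T\cap E_j)\setminus G$, we have $\gamma f(o|G)\le\psi(o|G')<\theta_j$. Hence
$$f(O_T|X)\le f(G|X)+f(O_T|G)\le\frac A{\sqrt r}+\frac1\gamma\sum_{j\in T}k_j\theta_j.$$
Finally, $f(O)\le A+\sum_Tf(O_T|X)$ and $\sum_jk_j\theta_j\le(1+\epsilon)(1+\lambda+\epsilon)A$. Together these give Formula (7). ■

**Remark 1** The curvatures can be guessed, as in Ref. [9]. Run Algorithm 1 for all pairs $(\kappa,\gamma)$ of multiples of $\epsilon$ and return the best output. We have $\partial\sigma/\partial\kappa=(1-\gamma)^2/(1-\kappa\gamma)^2\in[0,1]$, and symmetrically for $\gamma$. Rounding down therefore lowers each coefficient in Formula (6) by at most $3\epsilon$.

Stronger access to the objective removes the factor $\sigma$.

**Proposition 1** With memory $kl$, one can guarantee $h(X)\ge\kappa f(O)+\gamma g(O)$ for every feasible $O$. It suffices to have separate oracles and two queries per arrival, or the sum oracle and unlimited queries.

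**Proof** In the first case, give an arriving element $e$ the weight $\kappa f(e)+g(e)$. In the second, give it the minimum of $h(e|S)$ over all sets $S$ of currently held elements. In both cases the weight is at least $\kappa f(e)+g(e)$, and at most $h(e|S)$ for every such $S$.

Keep the $k$ heaviest elements of each group, and output the $k_j$ heaviest. Adding the elements of $X$ in order of arrival shows that $h(X)$ is at least the weight of $X$. This is at least the weight of $O$, which is at least $\kappa f(O)+\gamma g(O)$. ■

## 4 Memory Lower Bound

Our hard streams have two parts. The first contains all useful elements. The second consists of *null* elements, which have no effect on $f$ or $g$ and serve to set the budgets.

**Lemma 4** After any nonempty first part, any nonnegative integers $k_1,\dots,k_l$ with sum $k$ can be made the budgets by appending null elements. If all $k_j$ are positive, the shares can be made equal to them.

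**Proof** Let the first part have $n'$ elements. Enlarge each group with $k_j>0$ to size $3kn'k_j$. If the other groups contain no elements, all shares are exact. Otherwise an enlarged group has share in $[k_j-1/3,k_j)$, and every other group has share at most $1/3$. The rounding rule then returns $k_1,\dots,k_l$. ■

Both lower bounds use the following integer parameters:
$$t\ge2,\quad b\ge1,\quad s=bt^2\le\min\{k,l\},\quad w=\lfloor l/s\rfloor,\quad 1\le N\le\Big(\frac{w}{11t^3}\Big)^b. \tag{8}$$
We also fix $z\in\{0,1\}$ with $2zl\le k$, and put $q=\lfloor(k-z(l-s))/s\rfloor\ge1$.

Arrange $sw$ of the groups in $s$ rows of length $w$. A *transversal* $J$ contains one group from each row. The *budgets of $J$* give $z$ to every group outside $J$, and $q$ or $q+1$ to every group in $J$, with total $k$.

**Lemma 5** There are transversals $J_1,\dots,J_N$ such that $J(I)=\bigcup_{a\in I}J_a$ has size at least $(s-b)|I|$ whenever $|I|\le2t$.

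**Proof** Choose the transversals independently and uniformly. Fix $I$ of size $i\le2t$, and reveal its $si$ choices one at a time. Each repeats an earlier choice with conditional probability at most $2t/w$. The probability of at least $bi$ repetitions is thus at most
$$\binom{si}{bi}\Big(\frac{2t}w\Big)^{bi}\le\Big(\frac{2\mathrm et^3}{w}\Big)^{bi}.$$
There are at most $N^i$ such sets $I$, and $N(2\mathrm et^3/w)^b<1/2$. The total failure probability is less than $\sum_{i\ge1}2^{-i}=1$. ■

For each group $j$, let $U_j$ be a separate copy of $[t]^N$ with the uniform probability measure. Let $\nu$ be the sum of these measures. For $a\in[N]$ and $j\in J_a$, create an element $e_{a,j}$ of group $j$ that covers
$$P_{a,j}=\{u\in U_j:u_a=1\}.$$
Put $O_a=\{e_{a,j}:j\in J_a\}$ and $B_a=\bigcup_{j\in J_a}(U_j\setminus P_{a,j})$. Let $P(S)$ be the set covered by $S$, and let $B(I)=\bigcup_{a\in I}B_a$. Adapting the construction of Ref. [12], we cap the value of every $B_a$ at $2b$ simultaneously:
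$$\Phi(S,I)=\nu\big(P(S)\cup B(I)\big)-\big(s(1-1/t)-2b\big)|I|,$$
$$\phi(S)=\min\Big\{bt,\ \min_{|I|\le t}\Phi(S,I)\Big\}.$$

**Lemma 6** The function $\phi$ is monotone and submodular, with $\phi(\varnothing)=0$, $\phi(e)\le1/t$, and $\phi(O_a)=s/t$. If $S\cap O_a=\varnothing$ and $S$ has $x$ elements in groups outside $J_a$, then
$$\phi(S)\le2b+|S|/t^2+x/t. \tag{9}$$

**Proof** For $|I|\le2t$, Lemma 5 gives $\nu(B(I))\ge(1-1/t)(s-b)|I|$. Hence
$$\Phi(S,I)\ge\Phi(\varnothing,I)\ge b|I|. \tag{10}$$
Together with the choice $I=\varnothing$, this gives $\phi(\varnothing)=0$ and $\phi(e)\le1/t$. Monotonicity is clear. Formula (10) also shows that $\phi(S)\le\Phi(S,I)$ for all $|I|\le2t$.

Consider two sets $S$ and $S'$. If one of them has value $bt$, the submodular inequality follows from monotonicity and $\phi\le bt$. Otherwise, let $I$ and $I'$ attain their values. As a function of the pair $(S,I)$, $\Phi$ is a coverage function minus a modular function. Therefore
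$$\phi(S)+\phi(S')\ge\Phi(S\cup S',I\cup I')+\Phi(S\cap S',I\cap I')\ge\phi(S\cup S')+\phi(S\cap S').$$

Next, $\Phi(O_a,\varnothing)=s/t=bt$. Let $1\le|I|\le t$ and $I'=I\setminus\{a\}$. By Lemma 5,
$$|J_a\setminus J(I')|\ge(s-b)(|I'|+1)-s|I'|\ge s-2b|I|.$$
For each $j\in J_a\setminus J(I')$, the set $P_{a,j}$ is disjoint from $B(I)$. Thus $\Phi(O_a,I)\ge b|I|+(s-2b|I|)/t\ge s/t$, and so $\phi(O_a)=s/t$.

Finally, $\phi(S)\le\Phi(S,\{a\})=2b+\nu(P(S)\setminus B_a)$. An element $e_{a',j}$ with $j\in J_a$ and $a'\ne a$ contributes at most $\nu(P_{a',j}\cap P_{a,j})=1/t^2$ to the last term. Any other element contributes at most $1/t$. ■

**Theorem 2** With the parameters above, every randomized one-pass algorithm with memory $M$ has ratio at most
$$\frac{k}{qs}\Big(\kappa+\frac3t+\frac{zl}k\Big)+\frac MN.$$
This holds even for $g=0$, with separate oracles and unlimited queries.

**Proof** The first part consists of $q$ copies of all elements $e_{a,j}$. If $S^i$ is the part of $S$ in copy $i$, set
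$$f(S)=\kappa|S|+(1-\kappa)\,t\sum_{i=1}^q\phi(S^i).$$
The marginal values of these elements lie in $[\kappa,1]$, so Formula (1) holds. Choose $a\in[N]$ uniformly, and impose the budgets of $J_a$ by Lemma 4. The $q$ copies of $O_a$ form a feasible set of value $qs$.

The elements held after the first part are independent of $a$, and the sets $O_a$ are disjoint. With probability at least $1-M/N$, no copy of an element of $O_a$ is held. In that case Formula (9) bounds the value of the output by
$$\kappa k+2bqt+k/t+zl.$$
Since $2bqt=2qs/t\le2k/t$, averaging over $a$ completes the proof. ■

## 5 Query Lower Bound

We now show that the coefficient $\sigma\gamma$ in Formula (6) is also best possible. In the hard instance, the decrease of the marginal values of $f$ cancels the increase of those of $g$ on all sets that the algorithm is likely to query. The function $h$ then appears modular until the budgets are known.

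**Theorem 3** With the parameters of Section 4, every randomized one-pass algorithm with memory $M\ge1$ that makes at most $Q$ sum-oracle queries per arrival has ratio at most
$$\frac{\gamma k}{qs-1}\Big(\sigma+\frac2{t^2}+\frac{zl}k\Big)+\frac2l+\frac{MQk^2l^3}{N}.$$

**Proof** The first part has $n_0=Mk^2l^2$ elements in each group, in a fixed order. Choose a uniform transversal $J$, and let $O$ consist of a uniform set of $q$ of these elements from each group of $J$. Call the other elements of the first part *ordinary*. The second part imposes the budgets of $J$.

For a set $S$, let $x_j$ be its number of ordinary elements in group $j$. Put $x=\sum_jx_j$, $y=|S\cap O|$, and $u_j=\min\{x_j,q+1\}$. Define
$$\rho_0(S)=\min\Big\{k,\sum_ju_j\Big\},\qquad \rho_J(S)=\min\Big\{k,\ \sum_{j\notin J}u_j+\min\Big\{b(q+1),\sum_{j\in J}u_j\Big\}\Big\}.$$
Both are rank functions of laminar matroids, and both equal $1$ on ordinary singletons. Set
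$$f(S)=\alpha x+(1-\sigma)\rho_J(S),$$
$$g(S)=\beta x+(1-\sigma)\big(x-\rho_0(S)\big)+y+(1/\gamma-1)\max\{y-1,0\}.$$

Then $f$ is monotone submodular and $g$ is monotone supermodular. For an ordinary element, the marginal values of $f$ lie in $[\alpha,1-\beta]$ and those of $g$ lie in $[\beta,1-\alpha]$. For an element of $O$, those of $f$ vanish and those of $g$ lie in $[1,1/\gamma]$. By Formula (2), the curvature bounds hold. Moreover, on the first part,
$$h(S)=|S|-(1-\sigma)\big(\rho_0(S)-\rho_J(S)\big)+(1/\gamma-1)\max\{y-1,0\}. \tag{11}$$

Fix the random bits of the algorithm. Consider the *reference run* on the first part, in which every query $S$ is answered by $|S|$. This run does not depend on $J$ or $O$. We bound the probabilities of three events in it.

(1) *Some query contains two elements of $O$.* At most $ln_0M$ pairs of elements are ever available together, and each lies in $O$ with probability at most $(k/n_0)^2$. The probability is at most $1/l$.

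(2) *An element of $O$ is held at the end.* The probability is at most $Mk/n_0\le1/l$.

(3) *Some query $S$ has $\rho_J(S)<\rho_0(S)$.* Fix $S$ and put $v_j=\min\{|S\cap E_j|/(q+1),1\}$. These numbers do not depend on $J$ or $O$. We have $v_j\ge u_j/(q+1)$, with equality for $j\notin J$. Also $k\le zl+s(q+1)$ and $2zl\le k$, so $k\le2s(q+1)$. Thus $\rho_J(S)<\rho_0(S)$ requires
$$\sum_{j\in J}v_j>b\qquad\text{and}\qquad\sum_{j\notin J}v_j<\frac k{q+1}\le2s.$$
This is impossible unless $\sum_jv_j\le3s$. In that case, $\sum_{j\in J}v_j$ is a sum of independent variables in $[0,1]$, one for each row, with mean at most $3s/w$. By the Chernoff bound, it exceeds $b$ with probability at most $(3\mathrm et^2/w)^b\le1/N$. There are at most $ln_0Q=MQk^2l^3$ queries.

If none of these events occurs, Formula (11) shows that the true run agrees with the reference run on the first part. Apart from null elements, the output is then a feasible set $X$ of ordinary elements. For such a set $\rho_0(X)=|X|$, and so
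$$h(X)=\sigma|X|+(1-\sigma)\rho_J(X)\le\sigma k+zl+b(q+1)\le\sigma k+zl+2k/t^2.$$
On the other hand, $O$ is feasible and $h(O)\ge(qs-1)/\gamma$. Averaging over $J$, $O$, and the random bits proves the theorem. ■

The factor $\gamma$ is necessary under any access to the objective. The next proposition is a streaming counterpart of the hardness result in Ref. [3].

**Proposition 2** Fix budgets with $k_1\ge2$. On streams with these budgets, every randomized one-pass algorithm with memory $M<\infty$ has ratio at most $\gamma k_1/(k_1-1)$, even with separate oracles and unlimited queries.

**Proof** Let the first part consist of $n_0$ elements of $E_1$, and let $O$ be a uniform subset of $k_1$ of them. Take $f=0$ and
$$g(S)=|S|+(1/\gamma-1)\max\{|S\cap O|-1,0\}.$$
Events (1) and (2) of the preceding proof have total probability at most $M(k_1^2+k_1)/n_0$. If neither occurs, the output has value at most $k_1$, while $g(O)\ge(k_1-1)/\gamma$. Let $n_0\to\infty$. ■

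## 6 Optimal Ratios

**Theorem 4** Fix $c_f\in[0,1]$ and $c^g\in[0,1)$. Consider one-pass algorithms whose memory is polynomial in $k$ and $l$. The supremum of the ratios that they can guarantee for all $k$ and $l$ is

(1) $\min\{\kappa,\sigma\gamma\}$ with the sum oracle and a number of queries per arrival that is polynomial in $k$ and $l$;

(2) $\min\{\kappa,\gamma\}$ with the sum oracle and unlimited queries, or with separate oracles and either polynomially many or unlimited queries.

Deterministic algorithms approach these values. Randomized algorithms cannot exceed them, even when $k=l^2$, every share is a positive integer, and the polynomial bounds are replaced by $2^{o(l)}$.

**Proof** Theorem 1 with $m=1$, Lemma 2, and Proposition 1 give the algorithms.

For the converse, fix $t\ge2$ and take $l=22bt^5$, $k=l^2$, and $z=1$. Then $w=22t^3$, so Formula (8) allows $N=2^b=2^{l/(22t^5)}$. All budgets are positive and equal the shares by Lemma 4. Also $k-l\le qs-1\le k$.

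As $b\to\infty$ with $M,Q=2^{o(l)}$, the bound of Theorem 2 tends to $\kappa+3/t$, and that of Theorem 3 tends to $\gamma(\sigma+2/t^2)$. Since $t$ is arbitrary, the ratio is at most $\kappa$ in both cases and at most $\sigma\gamma$ in case (1). Proposition 2, with $k_1=k-l+1$ and all other budgets equal to $1$, gives the bound $\gamma$. ■

For given $k$ and $l$, more memory can compensate for the curvature of $f$. The next theorem gives the rate when there are many groups. Here most budgets are zero.

**Theorem 5** Let $k$ exceed a suitable absolute constant, and let $l\ge k^3$ and $2\le m\le k$ be integers. Put $\eta=\kappa+\sqrt{m/k}$. With memory $l^m$, the optimal one-pass ratio is

(1) $\Theta(\min\{\eta,\gamma\})$ with separate oracles, whether the queries per arrival are limited to $l^m$ or unlimited;

(2) $\Theta(\min\{\eta,\sigma\gamma\})$ with the sum oracle and $l^m$ queries per arrival, provided that $\gamma\ge m/k$.

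The implied constants are absolute.

**Proof** Run Algorithm 1 twice with $\epsilon=1$ and parameter $m-1$, once with the given $\kappa$ and once with $\kappa=0$. In case (1), also run the algorithm of Proposition 1. By Lemma 2, the memory and the queries per arrival are $O(k^{5/2}l^{m-1})$, which is at most $l^m$ for large $k$.

Let $A$ be the best value obtained. Formulas (6) and (7) give $f(O)=O(1/\eta+1/\gamma)A$ and $g(O)\le4A/(\sigma\gamma)$ for every feasible set $O$. In case (1), we also have $g(O)\le A/\gamma$. This proves both guarantees.

For the converse, Proposition 2 with $k_1=k$ bounds the ratio by $2\gamma$. Take $z=0$, $b=6(2m+5)$, and $t=\lfloor\sqrt{k/b}\rfloor$. If $t<2$, then $m=\Omega(k)$. Hence $\eta=\Omega(1)$, and in case (2) also $\sigma\gamma\ge\gamma^2=\Omega(1)$, so nothing remains to prove.

If $t\ge2$, then $22bt^5\le22k^{5/2}b^{-3/2}\le k^{5/2}$, and therefore
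$$\frac{w}{11t^3}\ge\frac{l}{22bt^5}\ge l^{1/6}.$$
We may thus take $N=l^{2m+5}$. Since $qs\ge k/2$ and $1/t=O(\sqrt{m/k})$, Theorem 2 bounds the ratio by $O(\eta)$. In case (2), Theorem 3 bounds it by $O(\gamma(\sigma+m/k)+1/l)$. This is $O(\sigma\gamma)$, because $m/k\le\gamma\le\sigma$ and $1/l\le\gamma^2$. ■

## 7 Conclusion

When the fairness budgets are determined by the stream, one pass with the sum oracle achieves nearly $\kappa f(O)+\sigma\gamma g(O)$ with memory close to linear in $kl$. With polynomial memory and polynomially many queries, neither coefficient can be improved uniformly in $k$ and $l$. The first is limited by memory alone. The second rises to $\gamma$ when the decomposition of $h$ is available or the queries are unlimited.

Theorems 2 and 3 need many groups and an adversarial order. The exact ratio for a fixed number of groups, even for $l=2$, is not determined here.
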